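# Optimal Group-wise Model Merging via Semidefinite Task Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving many fine-tuned tasks with a few merged models requires deciding which tasks share a model. We determine exactly how well this can be done in polynomial time for arbitrary convex quadratic task losses, the class behind Fisher merging and RegMean. Suppose some grouping into $K$ models improves on the global merge, and its models disagree by at most $\Lambda$ times that improvement. A semidefinite program followed by Gaussian rounding finds $N$ models that recover a fraction $\alpha_N(\Lambda)-\varepsilon$ of the improvement, where $\alpha_N$ is given by a finite-dimensional Gaussian formula. Recovering $\alpha_N(\Lambda)+\varepsilon$ is NP-hard, for every $K\ge2$, $N\ge2$ and $\Lambda>1$. The unrecovered fraction is asymptotic to $(\Lambda-1)/(2\ln N)$. A logarithmic law with an optimal leading constant also holds for all smooth convex losses. Finally, we treat subspace interference under a hard rank budget, with arbitrary ranks, spectra and depth. Matching the best $K$ groups up to a small fixed fraction of the total energy takes $2^{\Theta(K)}$ groups in polynomial time, unless NP = RP.

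## 1 Introduction

Model merging builds one model from several fine-tuned ones [13, 14, 17]. When tasks interfere, a natural remedy is to split them into groups and merge each group separately. Wu and Pan [22] showed with their method GRAM that even one extra model can recover much of the accuracy lost by a global merge. Their results raise two questions: which tasks should be merged together, and how much does each further model buy?

The available guarantees leave both questions open. GRAM clusters task subspaces by $k$-means++. With optimal bases, its partition has expected projection error within a factor $8(\ln K+2)\kappa^2$ of the optimum, where $\kappa$ is the ratio of the extreme singular values. Even for $\kappa=1$, this factor certifies no improvement over the global merge unless the best partition removes more than 95% of the error. The corresponding guarantee for task losses [5] requires every loss to be strongly convex, which fails when a task constrains only a few directions in weight space.

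We therefore study the *gain*, the loss that grouping removes from the global merge. Its approximability is governed by the *disagreement* of the group models, meaning how differently they behave on the pooled tasks. Once the ratio of disagreement to gain is fixed, the number of tasks, the dimension, the condition numbers and the number of reference groups all drop out of the answer. We make three contributions.

1. **The Exact Threshold.** We give a polynomial-time grouping algorithm and a matching NP-hardness theorem for every number of reference groups, every deployment budget and every disagreement ratio above one (Theorem 5.1).
2. **A Logarithmic Scaling Law.** For smooth convex losses, $N$ efficiently computable models match any collection of reference models up to its disagreement divided by $(2+o(1))\ln N$. The constant 2 is optimal (Theorem 5.3).
3. **The Price of a Rank Budget.** For GRAM's interference objective, a data-free algorithm matches the best $K$ groups up to an $\varepsilon$ fraction of the total energy. It uses $e^{O(K/\varepsilon^2)}$ groups of the same rank, and the exponential dependence on $K$ is necessary (Theorem 5.4).

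## 2 Related Work

**Model Merging.** Fisher merging [17] and RegMean [14] minimize a sum of quadratic task losses, a view developed by Tam et al. [21]. The quadratic forms can also be estimated from the weights alone [1]. GRAM [22] groups tasks by the projection error of their updates. That objective is a form of projective clustering. It has approximation schemes when the rank and the number of groups are constant [4], and in general it has no multiplicative approximation unless P = NP [18].

**Task Grouping in Multi-Task Learning.** Empirical methods choose groups from measured task affinities [6, 20]. Clustered federated learning has recovery guarantees under separation and initialization assumptions [8]. The closest worst-case result is due to Ding et al. [5], who obtain an $O(\kappa^2\ln K)$ approximation for strongly convex losses with condition number $\kappa$. Our results need neither separation nor strong convexity.

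**Semidefinite Rounding and Hardness.** The closest precedents are Nesterov's $2/\pi$ theorem [19] and the kernel clustering thresholds of Khot and Naor [15]. There, one quadratic form is shared by all data, whereas here each task has its own. We borrow several tools:

- Assignment to the best of several Gaussian directions comes from Frieze and Jerrum [7].
- The same device estimates correlations with error about $1/(2\ln N)$ in communication protocols [10, 11], and our relaxation resembles the factorization norms of that field [16].
- Our main reduction uses the linear constraints and decoding argument of Guruswami et al. [9], as presented by Briët et al. [2], with a new local test.
- The lower bound in Theorem 5.4 adapts the covering argument behind Chan's almost-coloring theorem [3]; see also [12].

## 3 Preliminaries

**Task vectors.** Task $i\in[T]$ has a task vector $\delta_i\in\mathbb R^D$, with all layers flattened, and a curvature matrix $H_i\succeq0$. Write $\|u\|_i^2=u^\top H_iu$, $H=\sum_iH_i$ and $\|u\|_H^2=u^\top Hu$. The loss of an update $w$ on task $i$ is
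$$\mathcal L_i(w)=\|w-\delta_i\|_i^2 .$$
For a linear layer, with $H_i$ built from the second moments of its inputs, this is exactly the mean squared output error. Each $H_i$ may be singular.

**Merging objective.** A *global merge* $w_0$ minimizes $\sum_i\mathcal L_i$. With $b_i=H_i(\delta_i-w_0)$,
$$\sum_ib_i=0,\qquad \mathcal L_i(w_0)-\mathcal L_i(w_0+u)=2\langle b_i,u\rangle-\|u\|_i^2. \tag{1}$$
A *$K$-merge* $\mathcal M$ consists of an assignment $\pi:[T]\to[K]$ and models $w_1,\dots,w_K$, where $w_k$ minimizes the total loss of the group $G_k=\pi^{-1}(k)$. The gains of a merge and of arbitrary models $u_1,\dots,u_N$ are
$$\mathrm{Gain}(\mathcal M)=\sum_i\big[\mathcal L_i(w_0)-\mathcal L_i(w_{\pi(i)})\big],\qquad \mathrm{Gain}(u)=\sum_i\max_j\big[\mathcal L_i(w_0)-\mathcal L_i(u_j)\big].$$

**Disagreement.** For models $w_1,\dots,w_K$ with average $\bar w$, define
$$\mathrm{Dis}(w)=\frac{K-1}{K}\sum_{k=1}^K\|w_k-\bar w\|_H^2 .$$
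A merge is *$\Lambda$-regular* if $\mathrm{Dis}(w)\le\Lambda\,\mathrm{Gain}(\mathcal M)$. Every merge has $\mathrm{Dis}\ge\mathrm{Gain}$ (Appendix B.1), so the relevant range is $\Lambda\ge1$.

For example, suppose every group has $\sum_{i\in G_k}H_i\succeq H/(\rho K)$. Then
$$\sum_k\|w_k-\bar w\|_H^2\le\sum_k\|w_k-w_0\|_H^2\le\rho K\sum_i\|w_{\pi(i)}-w_0\|_i^2=\rho K\,\mathrm{Gain}(\mathcal M),$$
so the merge is $\rho(K-1)$-regular. This condition concerns only group totals, and it can hold when every $H_i$ has rank one.

**Subspace interference.** Let $\Delta W_i^{(\ell)}$ be the update of task $i$ at layer $\ell$, and let $r$ be a rank budget. The objective of [22], summed over layers, is
$$\mathrm{Err}(\pi)=\sum_{\ell,k}\ \min_{B^\top B=I_r}\ \sum_{i\in G_k}\big\|(I-BB^\top)\Delta W_i^{(\ell)}\big\|_F^2 .$$
Write $\mathrm{OPT}_K$ for its minimum over partitions into at most $K$ groups, and $\mathcal E=\sum_{i,\ell}\|\Delta W_i^{(\ell)}\|_F^2$ for the total energy.

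**Conventions.** Inputs are rational, and numerical linear algebra and Gaussian sampling are carried out to polynomially many bits. Let $\mu_N$ and $\nu_N$ be the mean and variance of the maximum of $N\ge2$ independent standard Gaussians. We use the classical facts $\mu_N^2\sim2\ln N$, $\nu_N\le1$ and $\nu_N\to0$.

## 4 Method: Semidefinite Task Embeddings

The algorithm has three stages. **(1) Embedding the tasks.** A semidefinite program replaces each group label by a unit vector. **(2) Drawing candidate models.** We map $N$ Gaussian vectors back to weight space. **(3) Merging within groups.** Each task joins its best candidate.

### 4.1 Task Embedding

We seek unit vectors $z_i\in\mathbb R^m$, a matrix $M\in\mathbb R^{D\times m}$ and a center $c\in\mathbb R^D$. Task $i$ is offered the displacement $d_i=c+Mz_i$ from $w_0$. We maximize $g$ subject to
$$\begin{gathered}\sum_i\langle b_i,d_i\rangle=g,\qquad \sum_iH_id_i=0,\qquad \sum_i\|d_i\|_i^2\le g,\\ \|c\|_H^2\le(\Lambda-1)g,\qquad \operatorname{tr}(M^\top HM)\le\Lambda g.\end{gathered}\tag{2}$$
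The vectors $Mz_i$ and the matrix $MM^\top$ are linear in the joint Gram matrix of the $z_i$ and the rows of $M$. Hence (2) is a semidefinite program, and $m=T+D$ suffices. It does not depend on $K$.

### 4.2 Gaussian Designs

A *design* is a pair $(\Sigma,\beta)$, where $\Sigma\succeq0$ is an $N\times N$ matrix and $\beta\in\mathbb R^N$. Draw an $m\times N$ matrix with independent $\mathcal N(0,\Sigma)$ rows, and call its columns $\xi_1,\dots,\xi_N$. The candidate models are
$$u_j=w_0+\beta_jc+M\xi_j. \tag{3}$$
For $X\sim\mathcal N(0,\Sigma)$, define the value of the design at $(p,\gamma)$ by
$$\mathrm{Val}_{p,\gamma}(\Sigma,\beta)=\mathbb E\max_{j\le N}\Big\{2X_j-pX_j^2-\gamma(X_j-\beta_j)^2-(\Lambda-p-\gamma)\Sigma_{jj}\Big\}. \tag{4}$$
The three penalties come from a task's own displacement, from the center, and from the remaining directions of $M$. The instance determines how $\Lambda$ is split among them, and the algorithm then chooses the design. This leads to
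$$F(p,\gamma)=\sup_{\Sigma,\beta}\mathrm{Val}_{p,\gamma}(\Sigma,\beta),\qquad \alpha_N(\Lambda)=\inf_{0\le p\le1,\ \ 0\le\gamma\le\Lambda-1}F(p,\gamma). \tag{5}$$

### 4.3 Per-Group Merge

The algorithm tries a finite list of designs, depending only on $N$, $\Lambda$ and the target accuracy, and keeps the best outcome. It assigns each task to its lowest-loss candidate and re-merges each group by least squares. Re-merging can only increase the gain.

## 5 Results

Supporting statements are collected in Appendix A, and all proofs are in Appendix B.

### 5.1 Quadratic Losses

**Theorem 5.1 (Exact threshold for task grouping).** *Fix $N\ge2$, a rational $\Lambda>1$, and $\varepsilon>0$.*

1. *(Algorithm.) A randomized polynomial-time algorithm returns $N$ models $u$ such that*
$$\mathbb E\,\mathrm{Gain}(u)\ge(\alpha_N(\Lambda)-\varepsilon)\,\mathrm{Gain}(\mathcal M)$$
*for every $\Lambda$-regular merge $\mathcal M$, with any number of groups.*

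2. *(Hardness.) For every fixed $K\ge2$, it is NP-hard to distinguish the following cases.*
   - *Yes: some $\Lambda$-regular $K$-merge, with groups of equal size, has gain $T$.*
   - *No: every choice of $N$ models has gain at most $(\alpha_N(\Lambda)+\varepsilon)T$.*

*Unless NP = RP, the factor in part 1 cannot be raised to $\alpha_N(\Lambda)+\varepsilon$.*

**Proposition 5.2 (Value of the threshold).** *For all $\Lambda>1$, we have $\alpha_2(\Lambda)=2/(\pi\Lambda)$. For all $N\ge2$,*
$$\frac{\mu_N^2}{\mu_N^2+\nu_N+\Lambda-1}\ \le\ \alpha_N(\Lambda)\ \le\ \frac{2\ln N}{2\ln N+\Lambda-1}.$$

For fixed $\Lambda$, it follows that
$$1-\alpha_N(\Lambda)\sim\frac{\Lambda-1}{2\ln N}.$$
To recover all but an $\varepsilon$ fraction of the gain efficiently, $\exp\big((1+o(1))(\Lambda-1)/(2\varepsilon)\big)$ models are therefore sufficient and, unless NP = RP, necessary. This holds even when the reference merge has only two groups.

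Some bound on disagreement is indispensable. Since $\alpha_N(\Lambda)\to0$ as $\Lambda\to\infty$, without such a bound it is NP-hard to recover any fixed fraction of the two-group gain with any fixed number of models.

### 5.2 Smooth Convex Losses

Now let the $\mathcal L_i$ be nonnegative, convex and differentiable, with known matrices $H_i\succeq0$ such that
$$\mathcal L_i(w+u)\le\mathcal L_i(w)+\langle\nabla\mathcal L_i(w),u\rangle+\|u\|_i^2. \tag{6}$$
This covers cross-entropy for linearized networks. Write $\mathrm{Loss}(u)=\sum_i\min_j\mathcal L_i(u_j)$.

**Theorem 5.3 (Logarithmic scaling law).** *Solving one convex program with $O((T+D)^2)$ variables to additive accuracy $\varepsilon$ yields $N$ random models $u$ with*
$$\mathbb E\,\mathrm{Loss}(u)\le\inf_{K\ge1}\ \inf_{w_1,\dots,w_K}\Big\{\mathrm{Loss}(w)+\frac{\mathrm{Dis}(w)}{\mu_N^2}\Big\}+\varepsilon .$$
*Unless NP = RP, no polynomial-time algorithm can replace $\mu_N^{-2}$ by a constant smaller than $(1+\sqrt{2\ln N})^{-2}$, even for quadratic losses and $K=2$.*

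Both coefficients are $(1+o(1))/(2\ln N)$.

### 5.3 Rank Budgets

The next result uses only the fine-tuned weights. It makes no regularity assumption and keeps the rank budget exactly.

**Theorem 5.4 (Rank-aware grouping).**

1. *(Algorithm.) Given $K$ and $N\ge2$, a randomized algorithm running in time polynomial in $N$ and the input size returns a partition $\pi$ into at most $N$ groups with*
$$\mathbb E\,\mathrm{Err}(\pi)\le\mathrm{OPT}_K+\frac{2\sqrt K}{\mu_N}\,\mathcal E .$$

2. *(Hardness.) Fix a power of two $K\ge4$ and $\eta>0$. Even for $r=1$, it is NP-hard to distinguish instances with $\mathrm{OPT}_K\le\eta\,\mathcal E$ from instances in which, for every $N$,*
$$\mathrm{OPT}_N\ge\Big(\frac12-\sqrt{\frac{\ln(2N)}{2(K-1)}}\Big)\mathcal E .$$

Thus, for each fixed $\varepsilon\in(0,1/2)$, the number of groups needed to guarantee error $\mathrm{OPT}_K+\varepsilon\mathcal E$ in polynomial time is $2^{\Theta(K)}$, unless NP = RP.

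## 6 Conclusion

For quadratic task losses, semidefinite embedding followed by Gaussian rounding recovers the largest fraction of the grouping gain that any efficient method can guarantee, unless NP = RP. In the worst case, the remaining fraction falls only as $1/\ln N$. Under a rank budget, the number of groups needed is independent of the number of tasks, the width, the depth and the spectra, but it is exponential in $K$.

**Limitations.** (i) The results are worst-case statements for large task collections, and we report no experiments. (ii) The semidefinite programs are too large to apply directly to full networks. (iii) For nonlinear networks, the losses we treat are surrogates. (iv) Theorems 5.1 and 5.3 impose no rank constraint, and their hard instances use general curvature matrices.

**Future work.** It remains to evaluate $\alpha_N$ in closed form for $N\ge3$ and to find the optimal dependence on $\varepsilon$ under a rank budget.

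## A Deferred Theoretical Analysis

### A.1 Embedding and Rounding

**Lemma A.1 (Simplex embedding).** *For any $w_1,\dots,w_K$ there are unit vectors $s_k$ and a matrix $M$ with $w_k=\bar w+Ms_k$ and $\operatorname{tr}(M^\top HM)=\mathrm{Dis}(w)$. For a $\Lambda$-regular merge, the choices $z_i=s_{\pi(i)}$, $c=\bar w-w_0$ and $g=\mathrm{Gain}(\mathcal M)$ satisfy (2).*

**Lemma A.2 (Expected gain).** *Take a feasible point of (2) with $g>0$, and set $p=\sum_i\|d_i\|_i^2/g$ and $\gamma=\|c\|_H^2/g$. For every design, the models (3) satisfy $\mathbb E\,\mathrm{Gain}(u)\ge g\,\mathrm{Val}_{p,\gamma}(\Sigma,\beta)$.*

**Lemma A.3 (Best of $N$ directions).** *Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors, let $z$ be a unit vector, and let $J$ maximize $\langle\xi_j,z\rangle$. Then $\xi_J/\mu_N-z$ has mean zero and covariance at most $I/\mu_N^2$.*

**Lemma A.4 (Clipping under centered noise).** *Let $P\preceq I$ be symmetric. Let $Z$ be a random symmetric matrix with $\mathbb EZ=0$ and $\mathbb EZ^2\preceq\sigma^2I$. Then $\mathbb E(P+Z-I)_+\preceq(2\sigma/\pi)I$, where $(\cdot)_+$ is the spectral positive part.*

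### A.2 The Local Test

Fix $K$, $N$, $\Lambda$, $p\in(0,1)$ and $\gamma\in(0,\Lambda-1)$, and put $\lambda=(\Lambda-1-\gamma)K^2/(K-1)^3$. A *local model* is a pair $(y,\beta)$ with $y=(y_a)_{a\in[n]}\in(\mathbb R^K)^n$ and $\beta\in\mathbb R$. For a pattern $\omega\in[K]^n$, define
$$X_a=y_{a,\omega(a)}-\frac1{K-1}\sum_{k\ne\omega(a)}y_{a,k},\qquad R_a=(1-p)X_a^2+\lambda\sum_{k\ne\omega(a)}y_{a,k}^2 .$$
With $X=\sum_aX_a$ and $R=\sum_aR_a$, the score of the local model is
$$h_\omega(y,\beta)=2X-pX^2-\gamma(X-\beta)^2-R. \tag{7}$$

For uniform $\omega$, the pairs $(X_a,R_a)$ are independent and $\mathbb EX_a=0$. Write $|\cdot|$ for the Euclidean norm, and $\tilde y_a$ for $y_a$ with its coordinate mean subtracted. Then
$$\mathbb EX_a^2=\frac{K|\tilde y_a|^2}{(K-1)^2},\qquad \mathbb E\sum_{k\ne\omega(a)}y_{a,k}^2=\frac{K-1}K|y_a|^2 .$$
By the choice of $\lambda$,
$$\mathbb ER\ge(\Lambda-p-\gamma)\,\mathbb EX^2,\quad\text{with equality if }y_a=\tilde y_a\text{ for all }a. \tag{8}$$
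For each value of $\omega(a)$, the form $R_a$ is positive definite in $y_a$. So there are constants $c_1,c_2>0$, independent of $n$, with
$$c_1|y_a|^2\le R_a\le c_2|y_a|^2,\qquad h_\omega(y,\beta)\le1/p-c_1|y|^2. \tag{9}$$
Put $B_0=(pc_1)^{-1/2}$.

**Lemma A.5 (High scores force a large coordinate).** *For every $\varepsilon>0$ there is $\tau>0$, independent of $n$, with the following property. If $N$ local models satisfy $\mathbb E_\omega\max_jh_\omega(y^j,\beta^j)>F(p,\gamma)+\varepsilon$, then some $j$ has $|y^j|\le B_0$ and $\max_a|y^j_a|\ge\tau$.*

### A.3 Cited Hardness Theorems

A Smooth Label Cover instance is a regular graph $(V,E)$ with a map $\psi_{ev}:[n]\to[n']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $a:V\to[n]$ satisfies $e=uv$ if $\psi_{eu}(a(u))=\psi_{ev}(a(v))$.

**Theorem A.6 ([9]; see [2, Theorem 2.1]).** *For all $\zeta,\eta>0$ there are constants $n,n'$, and a constant $t$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\zeta$ fraction. The instances have these properties:*

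- *For each $v$ and $a\ne a'$, a random edge $e$ at $v$ has $\psi_{ev}(a)=\psi_{ev}(a')$ with probability at most $\eta$.*
- *Every fiber of every $\psi_{ev}$ has size at most $t$.*
- *Any $\delta|V|$ vertices span at least $(\delta^2/2)|E|$ edges.*

We use the last property for one constant $\delta$.

Next, let $K\ge4$ be a power of two and $q=K-1$. Let $\mathcal C\subset\mathbb F_2^q$ be the Hadamard code, a linear subspace of size $K$. A Hadamard instance has disjoint sets of Boolean variables $V_1,\dots,V_q$ and a list of constraints $(\mathbf v,\mathbf b)$, where $\mathbf v\in V_1\times\dots\times V_q$ and $\mathbf b\in\mathbb F_2^q$. An assignment $x$ satisfies the constraint if $x(\mathbf v)+\mathbf b\in\mathcal C$.

**Theorem A.7 ([3]; see also [12, Section 2]).** *For every $\eta>0$, it is NP-hard to distinguish Hadamard instances where some assignment satisfies at least a $1-\eta$ fraction of the constraints from those where every assignment satisfies at most a $K2^{-q}+\eta$ fraction.*

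## B Proof Details

### B.1 Proof of Lemma A.1

For $K=1$, take $M=0$. For $K\ge2$, take
$$s_k=\sqrt{\tfrac K{K-1}}\,\big(e_k-\tfrac1K\mathbf 1\big),\qquad M=\sqrt{\tfrac{K-1}K}\,\big[w_1-\bar w\mid\dots\mid w_K-\bar w\big].$$
The first claim follows from $M\mathbf 1=0$.

For a merge, $d_i=w_{\pi(i)}-w_0$. Optimality of $w_k$ gives $\sum_{i\in G_k}H_id_i=\sum_{i\in G_k}b_i$. Summing over $k$ gives $\sum_iH_id_i=0$. Taking the inner product with $w_k-w_0$ before summing gives $\sum_i\|d_i\|_i^2=\sum_i\langle b_i,d_i\rangle$. By (1), both sides equal $g$.

The trace constraint is the definition of regularity. Finally, $\sum_iH_id_i=0$ implies
$$g+\|c\|_H^2=\sum_i\|d_i-c\|_i^2=\sum_i\|Mz_i\|_i^2\le\operatorname{tr}(M^\top HM)=\mathrm{Dis}(w)\le\Lambda g .$$
This gives the remaining constraint. It also shows that every merge has $\mathrm{Dis}\ge\mathrm{Gain}$. ∎

### B.2 Proof of Lemma A.2

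Fix $i$, and write $\xi_j=X_jz_i+\xi_j^\perp$ with $X_j=\langle\xi_j,z_i\rangle$. Then $X\sim\mathcal N(0,\Sigma)$. The vectors $\xi_j^\perp$ are centered and independent of $X$, with covariances $\Sigma_{jj}(I-z_iz_i^\top)$.

Serve task $i$ by the first index $J=J(X)$ attaining the maximum in (4). Then
$$u_J-w_0=X_Jd_i+(\beta_J-X_J)c+M\xi_J^\perp .$$
The law of $(X,J)$ is the same for every task, so its moments factor out of sums over $i$. Since $\sum_ib_i=0$,
$$\sum_i\mathbb E\langle b_i,u_J-w_0\rangle=g\,\mathbb EX_J .$$
In the quadratic term, the cross terms with $\xi_J^\perp$ have mean zero. Those between $d_i$ and $c$ sum to zero because $\sum_iH_id_i=0$. Therefore
$$\sum_i\mathbb E\|u_J-w_0\|_i^2=pg\,\mathbb EX_J^2+\gamma g\,\mathbb E(X_J-\beta_J)^2+\mathbb E\Sigma_{JJ}\Big(\operatorname{tr}(M^\top HM)-\sum_i\|Mz_i\|_i^2\Big).$$
Here $\sum_i\|Mz_i\|_i^2=\sum_i\|d_i-c\|_i^2=(p+\gamma)g$, so the last bracket is at most $(\Lambda-p-\gamma)g$. Substituting into (1) proves the lemma. ∎

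### B.3 Proof of Theorem 5.1, Part 1

Write $\alpha=\alpha_N(\Lambda)$. Re-merged groups have nonnegative gain, so we may assume $\varepsilon<\alpha$.

For each design, $\mathrm{Val}_{p,\gamma}$ is continuous in $(p,\gamma)$. By (5), the open sets $\{(p,\gamma):\mathrm{Val}_{p,\gamma}>\alpha-\varepsilon/2\}$, one for each design, cover $[0,1]\times[0,\Lambda-1]$. A finite subcover gives the algorithm's list of designs.

By Lemma A.1, the optimum $g^*$ of (2) is at least the gain of every $\Lambda$-regular merge. If $g^*=0$ there is nothing to prove. Otherwise the pair $(p,\gamma)$ of an optimal point lies in the rectangle. By Lemma A.2, one listed design has expected gain at least $(\alpha-\varepsilon/2)g^*$.

It remains to check that finite precision suffices. Restrict to the range of $H$ and change coordinates so that $H=I$. Put $S=\sum_i|b_i|^2$ and $\eta=\min(1,\Lambda-1)$. The point
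$$z_i=e_i,\qquad M=\eta\,[b_1\mid\dots\mid b_T],\qquad c=-\sum_iH_iMz_i$$
is feasible with $g=\eta S$, because $\sum_i\|d_i\|_i^2+|c|^2\le\operatorname{tr}(M^\top M)=\eta^2S$. Conversely, every feasible point has $g=\sum_i\langle b_i,Mz_i\rangle\le\sqrt{TS}\sqrt{\Lambda g}$. Hence $\eta S\le g^*\le\Lambda TS$.

After scaling to $S=1$, all variables are polynomially bounded and $g^*\ge\eta$. Inverse-polynomial errors in (2) therefore change the calculation in B.2 by at most $\varepsilon g^*/2$. ∎

### B.4 Proof of Lemma A.5

Suppose the lemma fails, and take a sequence of counterexamples with $\tau\to0$. By (9), a model with $|y|>B_0$ has negative score on every pattern. Replace it by $(0,0)$, whose score is zero. Now every model has $|y^j|\le B_0$, and $\max_a|y_a^j|\to0$.

Pass to a subsequence along which:

- the covariance of $(X^1,\dots,X^N)$ tends to some $\Sigma$;
- each $\mathbb ER^j$ tends to some $\bar R_j$;
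- each $\beta^j$ tends to some $\beta_j\in[-\infty,\infty]$.

By (8), $\bar R_j\ge(\Lambda-p-\gamma)\Sigma_{jj}$. The summands $X_a^j$ tend to zero uniformly, so the Lindeberg central limit theorem gives $(X^j)_j\Rightarrow\mathcal N(0,\Sigma)$. By (9), $\operatorname{Var}R^j\le c_2^2B_0^2\tau^2\to0$.

If some $\beta_j$ is infinite, then that model's score tends to $-\infty$ in probability, since $\gamma>0$. Scores are at most $1/p$, so the expectation of its positive part tends to zero. Replacing that model by $(0,0)$ thus lowers the expected maximum by at most $o(1)$. We may therefore assume that all $\beta_j$ are finite.

The maximum score now converges in distribution to
$$\max_j\big\{2X_j-pX_j^2-\gamma(X_j-\beta_j)^2-\bar R_j\big\},\qquad X\sim\mathcal N(0,\Sigma).$$
It is bounded above by $1/p$. By Fatou's lemma, the limit superior of its expectation is at most $\mathrm{Val}_{p,\gamma}(\Sigma,\beta)\le F(p,\gamma)$. This contradicts the choice of the sequence. ∎

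### B.5 Proof of Theorem 5.1, Part 2

*Step 1 (parameters).* The function $F$ is convex, being a supremum of expected maxima of affine functions. In the interior of the rectangle, $0\le F\le1/p$, so $F$ is continuous there. By convexity, its infimum over the interior equals its infimum over the rectangle. Choose a rational interior point $(p,\gamma)$ with $F:=F(p,\gamma)\le\alpha_N(\Lambda)+\varepsilon$.

Take $\tau$ from Lemma A.5, and set
$$\delta=\frac{\varepsilon p}N,\qquad\zeta=\frac{\delta^2}4\Big(\frac{\tau^2}{4B_0^2}\Big)^2 .$$
Then take $t=t(\zeta)$ from Theorem A.6, and set $s=16t^2B_0^2/\tau^2$ and $\eta=\delta^2/(4s^2)$.

*Step 2 (reduction).* Start from a Smooth Label Cover instance with these parameters. The weight space consists of all families $w=(y_v,\beta_v)_{v\in V}$ of local models satisfying
$$\sum_{a\in\psi_{eu}^{-1}(b)}y_{u,a}=\sum_{a\in\psi_{ev}^{-1}(b)}y_{v,a}\qquad\text{for all }e=uv\in E,\ b\in[n']. \tag{10}$$
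There is one task for each pair $(v,\omega)\in V\times[K]^n$, so $T=|V|K^n$. Its loss is $-h_\omega(y_v,\beta_v)$, up to an additive constant.

This loss is a convex quadratic that is bounded below. In a rational basis of the subspace (10), it therefore has the form $\|w-\delta_i\|_i^2$ plus a constant, with rational data computable in polynomial time. Constants do not affect gains. Since $\mathbb E_\omega X=0$, the point $w_0=0$ is a global merge. The gain of $w$ on task $(v,\omega)$ is exactly $h_\omega(y_v,\beta_v)$.

*Step 3 (completeness).* Let the labeling $a(\cdot)$ satisfy every edge. Define $w_k$ by $y_{v,a(v)}=e_k$, all other $y_{v,a}=0$, and $\beta_v=1$. It satisfies (10). Put task $(v,\omega)$ in group $\omega(a(v))$, so that all groups have equal size.

On a task of its own group, $w_k$ has $X=\beta=1$ and $R=1-p$, hence score 1. No model does better on this group. Indeed, fix $v$ and condition on $\omega(a(v))=k$. For any model, $X_{a(v)}$ is then a constant $x$, and the other $X_a$ remain centered. The conditional mean score is thus at most
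$$2x-px^2-(1-p)x^2\le1 .$$
So we have a $K$-merge of gain $T$.

The difference $w_k-\bar w$ has $\beta_v=0$ and $y_{v,a(v)}=e_k-\frac1K\mathbf 1$. For it, $\mathbb EX^2=1/(K-1)$ and equality holds in (8). Hence $\|w_k-\bar w\|_H^2=T\Lambda/(K-1)$ and $\mathrm{Dis}(w)=\Lambda T$. The merge is $\Lambda$-regular.

*Step 4 (soundness).* Suppose that $N$ models have gain greater than $(F+2\varepsilon)T$. Scores are at most $1/p$, so at least an $\varepsilon p$ fraction of the vertices have mean best score greater than $F+\varepsilon$. By Lemma A.5 and the pigeonhole principle, there are one model and a set $V'$ of at least $\delta|V|$ vertices on which that model has $|y_v|\le B_0$ and $\max_a|y_{v,a}|\ge\tau$.

For $v\in V'$, let
$$S_v=\{a:|y_{v,a}|\ge\tau/2\},\qquad S'_v=\{a:|y_{v,a}|\ge\tau/(4t)\}.$$
Then $1\le|S_v|\le4B_0^2/\tau^2$ and $|S_v'|\le s$. Call an edge $e=uv$ inside $V'$ *good* if $\psi_{eu}$ is injective on $S'_u$ and $\psi_{ev}$ is injective on $S'_v$. At each vertex, injectivity fails for at most an $\eta s^2/2$ fraction of the edges. So at least $(\delta^2/2-\eta s^2)|E|=\delta^2|E|/4$ edges are good.

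On a good edge, choose $a$ with $|y_{v,a}|\ge\tau$ and put $b=\psi_{ev}(a)$. The right side of (10) has norm at least $\tau-t\cdot\tau/(4t)=3\tau/4$. On the left side, the labels outside $S'_u$ contribute norm at most $\tau/4$, and at most one label lies in $S'_u$. Such a label must therefore exist, and it belongs to $S_u$.

Label each $v\in V'$ independently and uniformly from $S_v$. Each good edge is satisfied with probability at least $(\tau^2/4B_0^2)^2$, so some labeling satisfies at least a $\zeta$ fraction of all edges. In the No case, all gains are therefore at most $(F+2\varepsilon)T\le(\alpha_N(\Lambda)+3\varepsilon)T$. Rescaling $\varepsilon$ proves part 2.

*Step 5 (randomized algorithms).* On these instances, every gain is at most $T/p$. An algorithm with expected gain at least $(\alpha_N(\Lambda)+2\varepsilon)T$ in the Yes case therefore exceeds $(\alpha_N(\Lambda)+\varepsilon)T$ with probability at least $\varepsilon p$. It never does so in the No case, which gives NP = RP. As $\varepsilon$ is arbitrary, the last claim of the theorem follows. ∎

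### B.6 Proof of Proposition 5.2

For a design, let $J$ attain the maximum in (4), and put $m=\mathbb EX_J$ and $v=\mathbb E\Sigma_{JJ}$.

*Upper bound.* By Jensen's inequality, for every real $s$,
$$sm-\frac{s^2v}2\le\ln\sum_j\mathbb E\,e^{sX_j-s^2\Sigma_{jj}/2}=\ln N .$$
Hence $m^2\le2v\ln N$. At $(p,\gamma)=(1,0)$, the value of the design is thus at most $2m-m^2\big(1+\frac{\Lambda-1}{2\ln N}\big)$. Maximizing over $m$ gives the bound.

*Lower bound.* Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Integration by parts gives
$$\mu_N^2+\nu_N-1=N(N-1)\int x\,\varphi(x)^2\,\Phi(x)^{N-2}\,dx\ge0,$$
where the sign follows because $\Phi$ is increasing. Take $\Sigma=s^2I$ and $\beta_j=s\mu_N$ with $s\ge0$, and select the largest $X_j$. Since $\nu_N\le1$ and $p\le1$, the value is at least
$$2s\mu_N-s^2\big[p(\mu_N^2+\nu_N)+\gamma\nu_N+\Lambda-p-\gamma\big]\ge2s\mu_N-s^2\big[\mu_N^2+\nu_N+\Lambda-1\big].$$
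Optimizing $s$ gives the bound.

*The case $N=2$.* For a standard Gaussian $G$, the design $X=(sG,-sG)$, $\beta=0$ has value $2s\sqrt{2/\pi}-\Lambda s^2$ at every $(p,\gamma)$. So $\alpha_2\ge2/(\pi\Lambda)$.

At $(p,\gamma)=(0,0)$, any design has value $2m-\Lambda v$. It therefore suffices to show $m^2\le2v/\pi$. Let $t=\Pr[J=1]$ and $I(t)=\varphi(\Phi^{-1}(t))$. Every event $A$ of probability $t$ or $1-t$ has $|\mathbb E[G\mathbf 1_A]|\le I(t)$. If $t\in\{0,1\}$, then $m=0$. Otherwise Cauchy–Schwarz gives
$$m^2\le\big(\sqrt{\Sigma_{11}}+\sqrt{\Sigma_{22}}\big)^2I(t)^2\le\frac{v\,I(t)^2}{t(1-t)} .$$
The function $\chi(t)=\frac2\pi t(1-t)-I(t)^2$ is symmetric about $1/2$, with $\chi(1/2)=\chi'(1/2)=\chi(1)=0$. Its second derivative is $2-4/\pi-2\Phi^{-1}(t)^2$, so on $[1/2,1]$ it is first convex and then concave. Hence $\chi\ge0$, as required. ∎

### B.7 Proofs of Lemma A.3 and Theorem 5.3

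*Proof of Lemma A.3.* The component of $\xi_J$ along $z$ has mean $\mu_N$ and variance $\nu_N\le1$. The orthogonal component is an independent standard Gaussian on $z^\perp$. ∎

*Proof of Theorem 5.3.* Minimize
$$\sum_i\mathcal L_i(c+Mz_i)+\frac{\operatorname{tr}(M^\top HM)}{\mu_N^2}$$
over $c$, $M$ and unit vectors $z_i$. This is convex in $c$ and the Gram matrix of Section 4.1. By Lemma A.1, its infimum is at most $\mathrm{Loss}(w)+\mathrm{Dis}(w)/\mu_N^2$ for every tuple $w$.

Output $u_j=c+M\xi_j/\mu_N$, with independent standard Gaussian vectors $\xi_j$. Serve task $i$ by the index $J$ of Lemma A.3 with $z=z_i$. That lemma and (6) give
$$\mathbb E\,\mathcal L_i(u_J)\le\mathcal L_i(c+Mz_i)+\frac{\operatorname{tr}(M^\top H_iM)}{\mu_N^2}.$$
Summing over $i$ proves the upper bound.

For the lower bound, Proposition 5.2 gives
$$\frac{1-\alpha_N(\Lambda)}{\Lambda}\ge\frac{\Lambda-1}{\Lambda(\Lambda-1+2\ln N)} .$$
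At $\Lambda=1+\sqrt{2\ln N}$, the right side equals $(1+\sqrt{2\ln N})^{-2}$. For any smaller coefficient $c_0$, some nearby rational $\Lambda$ therefore has $1-c_0\Lambda>\alpha_N(\Lambda)$. An algorithm with coefficient $c_0$ would have expected gain at least $(1-c_0\Lambda)T-\varepsilon$ on the Yes instances of Theorem 5.1 with $K=2$. For large $T$, Step 5 of B.5 then gives NP = RP. ∎

### B.8 Proof of Lemma A.4

Let $A=P-I\preceq0$. Two applications of Duhamel's formula give, for $s\ge0$,
$$e^{is(A+Z)}=e^{isA}+i\int_0^se^{i(s-u)A}Ze^{iuA}\,du-\int_0^s\!\!\int_0^ue^{i(s-u)A}Ze^{i(u-v)(A+Z)}Ze^{ivA}\,dv\,du .$$
The first integral has mean zero. For fixed complex unit vectors $x,y$ and any random unitary $U$, Cauchy–Schwarz gives $\mathbb E|\langle Zy,UZx\rangle|\le\sigma^2$. Thus, in operator norm,
$$\big\|\mathbb Ee^{is(A+Z)}-e^{isA}\big\|\le\min(2,\ s^2\sigma^2/2).$$
Now apply the identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)\,s^{-2}\,ds$ spectrally. It gives
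$$\big\|\,\mathbb E|A+Z|-|A|\,\big\|\le\frac2\pi\int_0^\infty\frac{\min(2,\ s^2\sigma^2/2)}{s^2}\,ds=\frac{4\sigma}\pi .$$
The lemma follows from $x_+=(|x|+x)/2$, $\mathbb EZ=0$ and $|A|+A=0$. ∎

### B.9 Proof of Theorem 5.4

*Proof of part 1.* Put $A_i^{(\ell)}=\Delta W_i^{(\ell)}\Delta W_i^{(\ell)\top}$.

*Step 1 (relaxation).* We seek unit vectors $z_i\in\mathbb R^m$, shared by all layers, and symmetric matrices $P_1^{(\ell)},\dots,P_m^{(\ell)}$. Write $P^{(\ell)}(z)=\sum_sz_sP^{(\ell)}_s$. Minimize
$$\sum_{i,\ell}\operatorname{tr}\big(A_i^{(\ell)}(I-P^{(\ell)}(z_i))\big)$$
subject to the following constraints in every layer, whose index we now drop:
$$0\preceq P(z_i)\preceq I,\qquad\operatorname{tr}P(z_i)\le r,\qquad\sum_sP_s^2\preceq KI,\qquad\operatorname{tr}\sum_sP_s^2\le Kr .$$
This is a semidefinite program in the Gram matrix of the $z_i$ and the entry vectors $(P_s(a,b))_s$. Given a partition into $K$ groups, we may take $z_i=e_{\pi(i)}$ and let $P_k$ be the optimal projector of group $k$. So the optimum is at most $\mathrm{OPT}_K$.

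*Step 2 (rounding).* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, and put task $i$ in the group $J$ that maximizes $\langle\xi_j,z_i\rangle$. For the analysis, let $\sigma=\sqrt K/\mu_N$ and $f(x)=\min\{1,(x-\sigma/2)_+\}$. In each layer define
$$Y_j=P(\xi_j)/\mu_N,\qquad Q_j=\frac{f(Y_j)}{\max\{1,\ \operatorname{tr}f(Y_j)/r\}} .$$
Then $0\preceq Q_j\preceq I$ and $\operatorname{tr}Q_j\le r$. By Ky Fan's principle, the best rank-$r$ basis of group $G_j$ has error at most $\sum_{i\in G_j}\operatorname{tr}(A_i(I-Q_j))$. It therefore suffices to show, for each task and layer, that
$$\mathbb EQ_J\succeq P(z_i)-(1+2/\pi)\,\sigma I. \tag{11}$$
The gap between $1+2/\pi$ and $2$ absorbs the numerical error.

*Step 3 (bias).* Put $P=P(z_i)$ and $Z=Y_J-P$. By Lemma A.3, $\mathbb EZ=0$ and $\mathbb EZ^2\preceq\mu_N^{-2}\sum_sP_s^2$. Hence $\mathbb EZ^2\preceq\sigma^2I$ and $\mathbb E\operatorname{tr}Z^2\le\sigma^2r$. Since $f(x)\ge x-\sigma/2-(x-1)_+$, Lemma A.4 gives
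$$\mathbb Ef(Y_J)\succeq P-(1/2+2/\pi)\,\sigma I .$$
Next, we use $\operatorname{tr}S_+=\max_{0\preceq Q\preceq I}\operatorname{tr}(QS)$ and $(x-\sigma/2)_+\le x^2/(2\sigma)$. They give
$$\operatorname{tr}f(Y_J)\le\operatorname{tr}P+\operatorname{tr}(Z-\tfrac\sigma2I)_+\le r(1+e),\qquad e:=\frac{\operatorname{tr}Z^2}{2\sigma r}.$$
Thus $Q_J\succeq f(Y_J)/(1+e)\succeq f(Y_J)-eI$. As $\mathbb Ee\le\sigma/2$, inequality (11) follows. ∎

*Proof of part 2.* We may assume $\eta\le K2^{-q}$. Start from an instance of Theorem A.7, and create one layer of shape $2\times1$ for each variable. Create one task for each constraint $(\mathbf v,\mathbf b)$ and each codeword $\mathbf c\in\mathcal C$. For $s\in[q]$, its update in layer $v_s$ is the basis vector $e_{b_s+c_s}\in\{e_0,e_1\}$. Its other updates are zero. Thus $\mathcal E=qT$.

Every matrix $A_i^{(\ell)}$ is diagonal, so in each layer some coordinate axis is an optimal rank-one basis for a given group. A choice of one axis per layer is a Boolean assignment. Writing $\mathrm{wt}$ for Hamming weight,
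$$\mathrm{OPT}_N=\min_{x^1,\dots,x^N}\ \sum_{(\mathbf v,\mathbf b,\mathbf c)}\ \min_j\ \mathrm{wt}\big(x^j(\mathbf v)+\mathbf b+\mathbf c\big).$$
For $\mathbf y\in\mathbb F_2^q$, let $x+\mathbf y$ be the assignment obtained from $x$ by adding $y_s$ to every variable in $V_s$.

In the Yes case, let $x$ satisfy a $1-\eta$ fraction of the constraints, and use the $K$ assignments $x+\mathbf y$ with $\mathbf y\in\mathcal C$. Since $\mathcal C$ is a subspace, every task of a satisfied constraint is matched exactly by one of them. Hence $\mathrm{OPT}_K\le\eta\mathcal E$.

In the No case, take any $x$ and $\mathbf y$. For a uniformly random task,
$$\Pr[x(\mathbf v)+\mathbf b+\mathbf c=\mathbf y]=\frac1K\Pr[(x+\mathbf y)(\mathbf v)+\mathbf b\in\mathcal C]\le2\cdot2^{-q}.$$
So $U_j=q/2-\mathrm{wt}(x^j(\mathbf v)+\mathbf b+\mathbf c)$ satisfies $\mathbb Ee^{sU_j}\le2e^{s^2q/8}$. By Jensen's inequality,
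$$\mathbb E\max_jU_j\le\min_{s>0}\Big\{\frac{\ln(2N)}s+\frac{sq}8\Big\}=\sqrt{\frac{q\ln(2N)}2}.$$
The mean error per task is therefore at least $q/2-\sqrt{q\ln(2N)/2}$. Dividing by $q=K-1$ gives the stated bound. ∎
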